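# Target-Time Best-Arm Identification from Direct Duels: The Minimax Error Is the Caccetta–Häggkvist Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In target-time best-arm identification, a learner seeks an arm that is $\epsilon$-good at time 1 from reward streams that drift afterwards. The known guarantee assumes that some good arm can be resolved against every bad arm, and adds a condition on every third arm. We ask what the first assumption achieves alone. We show that no budget and no confidence parameter can then drive the error probability to zero. With many arms and high confidence, the minimax error converges to the extremal constant of the Caccetta–Häggkvist problem for directed triangles. It therefore lies in $[1/3,\,0.3465]$, and it equals $1/3$ exactly when the triangle case of that conjecture is true. A randomized algorithm comes within $\eta$ of this value using $O(\eta^{-3}H\log K)$ pulls, where the complexity $H$ counts only direct duels. The existing algorithm can fail on this class with probability tending to one. We also treat wider resolving margins and shortlists of arms.

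## 1 Introduction

Anonymous (2027) introduced fixed-budget best-arm identification (BAI) at a target time. The $t$-th pull of arm $a$ has mean $\mu_a(t)$, but arms are judged by $\mu_a(1)$. Their algorithm, `SignCount-SH`, compares two arms over windows of doubling length. A pair is *resolvable* if the averaged advantage of the better arm exceeds three confidence radii before it ever falls to minus one radius.

Their guarantee needs a good arm $g$, the *anchor*, that is resolvable against every bad arm $a$. It also needs, for every third arm $b$, that either $g$ is resolvable against $b$ or $b$ is resolvable against $a$.

The first requirement is a natural belief about an experiment: the best treatment eventually separates from each unacceptable one. The second also constrains the acceptable treatments, which may overtake the best one or fade away. It could be an artifact of ranking arms by their number of wins. We therefore ask:

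> If a good arm wins its direct duel against every bad arm, how reliably can a good arm be found?

Our contributions are the following.

- **The minimax error.** It converges to the Caccetta–Häggkvist constant $c_3\in[1/3,0.3465]$ (Corollary 6). If three radii are replaced by $r$ radii, the limit is the corresponding constant $c_r$. The whole conjecture is thus equivalent to a statement about this bandit problem. The identity itself assumes no conjecture.
- **An algorithm that attains it.** `Duel-Lottery` approaches this error with a budget that is optimal up to a factor $\log K$ (Theorem 3). It needs neither $\epsilon$ nor the value of $c_r$. On the same class, `SignCount-SH` can fail with probability tending to one (Section 4).
- **Shortlists.** No list of fixed length $s$ removes the error, but the optimal error decays faster than exponentially in $s$ (Theorem 8).

**Notes on technical novelty.** The ratio of three to one in the definition of resolvability has a graph-theoretic meaning. A duel with asymmetric thresholds never produces a directed triangle. Conversely, truncated graph distances turn every digraph without short cycles into reward streams in which each vertex could be the anchor. Identification thus becomes a zero-sum game on an arbitrary such digraph. Reading the whole digraph can cost $KH$ pulls. We avoid this by showing that a few arms drawn from the opponent's own strategy contain a good enough reply.

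Related work is discussed in Appendix A.

## 2 Setting

There are $K\ge2$ arms. The $t$-th pull of arm $a$ returns $Y_{a,t}=\mu_a(t)+\xi_{a,t}$, where the noise variables are independent, centered and $\sigma$-sub-Gaussian. A policy may adapt and randomize. It makes at most $B$ pulls and recommends an arm $\hat a$.

Fix $\epsilon>0$. Arm $a$ is *good* if $\max_b\mu_b(1)-\mu_a(1)\le\epsilon$, and *bad* otherwise. The set of good arms is $\mathcal G$.

We use the windows and radii of Anonymous (2027). For $\delta\in(0,1)$ and $j\ge0$, let
$$k_j=2^j,\qquad L_j=\log\frac{\pi^2K(j+1)^2}{3\delta},\qquad q_j=2\sigma\sqrt{2L_j/k_j}.$$
Prefix averages are measured in radii:
$$z_j(a)=\frac1{k_jq_j}\sum_{t\le k_j}\mu_a(t),\qquad \hat z_j(a)=\frac1{k_jq_j}\sum_{t\le k_j}Y_{a,t}.$$

**Definition 1.** Fix an integer *margin* $r\ge2$. If $\mu_a(1)>\mu_b(1)$, the *resolving depth* is
$$\tau_{a,b}=\inf\{k_j:\ z_j(a)-z_j(b)>r\ \text{ and }\ z_i(a)-z_i(b)>-1\ \text{ for all } i<j\}.$$
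Otherwise $\tau_{a,b}=\infty$. For $g\in\mathcal G$, list its depths against the bad arms as $\tau_{g,[1]}\ge\tau_{g,[2]}\ge\cdots$. The *direct complexity* is
$$H_{\rm dir}=\min_{g\in\mathcal G}\max_m\,(|\mathcal G|+m)\,\tau_{g,[m]},$$
and is zero if no arm is bad.

The complexity $H_{\rm NS}$ of Anonymous (2027) takes $r=3$ and replaces $\tau_{g,a}$ by
$$\max\Big\{\tau_{g,a},\ \max_{b\ne g,a}\min(\tau_{g,b},\tau_{b,a})\Big\}.$$
Thus $H_{\rm dir}\le H_{\rm NS}$, and the two differ only in the third-arm term. Their Theorem 5 gives error at most $\delta$ when $B\ge4H_{\rm NS}\log_2K$. For $h\ge K$, we study
$$\mathrm{err}(K,h,\delta,B)=\inf_{\text{policies}}\ \sup_{H_{\rm dir}\le h}\ \mathbb P(\hat a\text{ is bad}).$$

**Digraphs.** Digraphs are finite and have no loops. A digraph is *$r$-free* if it has no directed cycle of length at most $r$. The set of in-neighbors of $a$ is $N^-(a)$.

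**Definition 2.** For a digraph $D$, let
$$\nu_s(D)=\max_w\min_{a_1,\dots,a_s}w\big(N^-(a_1)\cap\dots\cap N^-(a_s)\big),$$
where $w$ ranges over probability distributions on the vertices. Let $c_r(n)$ be the largest $\nu_1(D)$ over $r$-free digraphs with $n$ vertices. The *Caccetta–Häggkvist constant* $c_r$ is the supremum, over all $r$-free digraphs, of the minimum in-degree divided by the number of vertices.

Duplicating a vertex preserves $r$-freeness, so $c_r(n)$ is nondecreasing. Replacing rational weights by duplicates shows that $c_r(n)\to c_r$.

The digraph on $\mathbb Z_{rk+1}$ with arcs from $i$ to $i+1,\dots,i+k$ gives $c_r\ge1/r$. Caccetta & Häggkvist (1978) conjectured that minimum in-degree at least $n/r$ forces a cycle of length at most $r$. This is equivalent to $c_r=1/r$, because substituting a counterexample into each of its own vertices makes its ratio strictly larger.

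Counting arcs gives $c_2=1/2$. We quote three further bounds:

- $c_3\le0.3465$ (Hladký et al., 2017);
- $c_r\le1/(r-72)$ for $r\ge73$ (Shen, 2002);
- $c_r\le3/(2r)$ (Kizilkaya et al., 2026, Theorem C).

## 3 Main Results

We describe the algorithm first and then give matching bounds. Proofs are in Appendix B.

### 3.1 Algorithm

Choose an integer $\ell\in\{2,\dots,r\}$ and put $u=(r+1)/\ell$. Write $a\to_j b$ if there is a *witness scale* $j'\le j$ such that
$$\hat z_{j'}(a)-\hat z_{j'}(b)>(\ell-1)u\quad\text{and}\quad \hat z_i(a)-\hat z_i(b)\ge-u\ \text{ for all } i<j'. \tag{1}$$

For $r=3$ and $\ell=2$, this is the duel of Anonymous (2027), with thresholds $\pm2$. Our main choice is $\ell=r$. For $r=3$ its thresholds are $8/3$ and $-4/3$.

---

**Algorithm 1: `Duel-Lottery`**

**Input:** $h\ge K$, $\eta\in(0,1/2]$, and $r,\ell,\delta,\sigma$.

Set $J=\lfloor\log_2h\rfloor$, $M=\lfloor2/\eta\rfloor$ and $R=\lceil2\eta^{-2}\log K\rceil$.

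*Screening.*

1. Let $A_0=[K]$ and pull every arm once.
2. For $j=0,\dots,J-1$, let
$$A_{j+1}=\big\{a\in A_j:\ |\{b\in A_j:a\not\to_jb\}|\le h/k_{j+1}\big\},$$
and pull each arm of $A_{j+1}$ up to depth $k_{j+1}$.
3. Let $j(a)=\max\{j:a\in A_j\}$. Let $\hat D$ be the digraph on $[K]$ with an arc $(a,b)$ when $a\to_{j(a)}b$.

*Lottery.* Neighborhoods below are taken in $\hat D$.

4. Set $S(a)=0$ for every arm.
5. For $i=1,\dots,R$:
   - Let $w_i(a)\propto e^{2\eta S(a)}$ on $[K]$.
   - Draw $M$ arms independently from $w_i$, and pull each up to depth $k_J$.
   - Let $b_i$ be a drawn arm that minimizes $w_i(N^-(b))$.
   - Add one to $S(a)$ for every $a\in N^-(b_i)$.
6. Return $b_i$ for a uniformly random $i\in[R]$.

---

The digraph $\hat D$ is determined by the table $(Y_{a,t})_{t\le k_J}$, but the learner need not see all of it. Once $b$ has been pulled to depth $k_J$, the screening data determine the whole set $N^-(b)$. Step 5 needs nothing else.

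### 3.2 Analysis of the Error Probability

**Theorem 3 (Upper bound).** *`Duel-Lottery` makes at most $\min\{6\eta^{-3}h\log K,\ Kh\}$ pulls. If $H_{\rm dir}\le h$, then*
$$\mathbb P(\hat a\text{ is bad})\le c_\ell(K)+\eta+\beta,\qquad \beta=K\sum_{j=0}^Je^{-2(u-1)^2L_j}.$$
*For $\ell=r$ we have $\beta\le K\log_2(2h)\,(\delta/K)^{2/r^2}$. For $r=3$ and $\ell=2$ we have $\beta\le\delta/2$.*

*Proof sketch.* The digraph $\hat D$ is always $\ell$-free. Except with probability $\beta$, the anchor has an arc to every bad arm. It then suffices to find a lottery that gives small mass to every out-neighborhood. In each round, the expected value of $w_i(N^-(b_i))$ is at most $c_\ell(K)+\eta/2$. Exponential weights combine these replies into such a lottery. □

**Remark 4.** Given a budget $B$, one takes $h=B\eta^3/(6\log K)$. The guarantee then holds for every $\epsilon$ with $H_{\rm dir}\le h$.

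**Theorem 5 (Lower bound).** *Let $n\le K$ and $h\ge K2^n$. For every $\delta$ and every $B$,*
$$\mathrm{err}(K,h,\delta,B)\ \ge\ c_r(n)-\frac12\sqrt{\frac{e^{\epsilon^2/\sigma^2}-1}{\lfloor K/n\rfloor}}.$$
*This holds with Gaussian noise, and even if the anchor is promised to be the unique best arm.*

Fix $r$, $\epsilon$ and $\sigma$. By the *high-confidence limit* we mean any sequence of parameters with
$$K\to\infty,\qquad h/K\to\infty,\qquad \delta\le\big(K\log_2(2h)\big)^{-r^2/2}.$$
At the largest such $\delta$, we still have $L_j=O(\log K+\log\log h)$ for all $j\le J$.

**Corollary 6 (The minimax error).** *In the high-confidence limit,*
$$\mathrm{err}(K,h,\delta,B)\longrightarrow\begin{cases}1&\text{if }B/h\to0,\\ c_r&\text{if }B/(h\log K)\to\infty.\end{cases}$$
*For fixed $K$, $h\ge K2^K$ and $B\ge Kh$, the minimax error tends to $c_r(K)$ as $\delta\to0$ and $\epsilon/\sigma\to0$.*

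For the original margin $r=3$, the limit $c_3$ lies in $[1/3,0.3465]$. For large margins the limit is $(1+o(1))/r$. It equals $1/r$ for every $r$ if and only if the Caccetta–Häggkvist conjecture holds.

The next result shows that $\delta$ must be polynomially small in $K$ for the limit to be $c_3$.

**Proposition 7.** *Let $r=3$, fix $\epsilon$ and $\sigma$, and let $K\to\infty$ and $h/K\to\infty$ with $\delta\ge K^{-1/20}$. For any budgets,*
$$\liminf\mathrm{err}\ge(1+c_3)/3\ge4/9.$$
*If $B/(h\log K)\to\infty$, then also $\mathrm{err}\le(1+\delta)/2+o(1)$.*

### 3.3 Shortlists

Now let the learner return at most $s$ arms, and count an error when all of them are bad. Let $c_{3,s}$ be the supremum of $\nu_s(D)$ over 3-free digraphs.

**Theorem 8.** *Let $r=3$.*

*(a) Running the lottery phase $s$ times gives error at most $(c_\ell(K)+\eta)^s+\beta$ when $H_{\rm dir}\le h$, with at most $6s\eta^{-3}h\log K$ pulls.*

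*(b) For fixed $s$ and $B\ge Kh$, the minimax error tends to $c_{3,s}$ in the high-confidence limit.*

*(c) There is a universal constant $C$ such that, for $s\ge3$,*
$$e^{-Cs^2\log s}\ \le\ c_{3,s}\ \le\ \Big(\frac{\log s}{s}\Big)^s.$$

## 4 A Four-Arm Example

Take $r=3$, fix $\epsilon$ and $\sigma$, and let $\delta\to0$. Choose the means at times $1,\dots,4$ to produce the following values.

| | $g$ | $a$ | $b$ | $b'$ |
|---|---|---|---|---|
| $\mu(1)$ | $\epsilon$ | $-\epsilon$ | $0$ | $0$ |
| $z_1$ | $0$ | $0.8$ | $2.5$ | $2.5$ |
| $z_2$ | $8$ | $4$ | $0$ | $0$ |

Only $a$ is bad. For small $\delta$ we have $\tau_{g,a}=4$, so $H_{\rm dir}=16$. Also $z_0\to0$, and $\hat z_j-z_j\to0$ in probability for $j\le2$.

For any $B\ge32$, the first epoch of `SignCount-SH` reaches depth 4. Each of its duels stops at the first difference larger than 2 in absolute value. With probability tending to one, $b$ and $b'$ beat $g$, then $g$ beats $a$, and $a$ beats $b$ and $b'$.

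So $g$ scores 1, $a$ scores 2, and the scores of $b$ and $b'$ sum to 3. The finalists are $a$ and one of $b,b'$, and $a$ wins the final. Hence `SignCount-SH` returns the only bad arm with probability tending to one.

A 3-free digraph on four vertices either has a source or is a directed 4-cycle. Thus $c_3(4)=1/4$. With $h=16$ and $\ell=3$, `Duel-Lottery` uses at most 64 pulls and has error at most $1/4+\eta+o(1)$.

## 5 Conclusion

The third-arm condition in target-time BAI cannot simply be dropped. Without it, the best attainable error is a constant from extremal graph theory, and a lottery approaches that constant with a nearly optimal budget.

We do not improve the known bounds on $c_3$. We also leave open the best dependence of the budget on $\eta$, the exact limit in Proposition 7, and the gap in Theorem 8(c).

## A Related Work

**Stationary and non-stationary BAI.** With stationary rewards, Sequential Halving finds a good arm with error vanishing in the budget (Karnin et al., 2013; Zhao et al., 2023). Under drift, Maynard-Zhang et al. (2026) target the horizon average, and Zierahn et al. (2026) assume constant gaps. Our model, resolving depths and order-statistic form of complexity come from Anonymous (2027), and our screening phase adapts their win counts. Their lower bound concerns the budget needed for error $\delta$. Theorem 5 applies at every budget.

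**Intransitive comparisons.** A comparison decided by the first large coordinate difference is a lexicographic semiorder (Tversky, 1969; Manzini & Mariotti, 2012). Such relations have long been known to cycle. Ajtai et al. (2015) and Acharya et al. (2016) study selection when only comparisons between close values are unreliable. Here the only guaranteed comparisons involve one unknown arm.

**Lotteries and directed girth.** Randomizing against cycles is the idea behind maximal lotteries (Fishburn, 1984) and von Neumann winners (Dudík et al., 2015). The exponential-weights step is due to Freund & Schapire (1999).

The closest mathematical precedent is Kizilkaya et al. (2026). They study the game underlying $\nu_1$ and relate its value to minimum in-degree by duplicating vertices. They prove that a distortion guarantee for a voting rule is equivalent to the Caccetta–Häggkvist conjecture restricted to supermajority digraphs. In our problem every $r$-free digraph occurs, so the unrestricted constant is the minimax value over all policies. The digraph must also be learned from noisy pulls under a budget.

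**Dominated sets.** Anbalagan et al. (2015) constructed digraphs of large girth in which every $s$ vertices have a common in-neighbor. Their theorem already implies $c_{3,s}>0$. We use a direct construction to obtain a size bound.

## B Omitted Proofs

### B.1 Upper Bound Analysis

Assume that a bad arm exists, and let $g$ attain the minimum in Definition 1.

**Lemma 9.** *For every table of observations, the relation $\to_J$ is $\ell$-free. Hence so are $\hat D$ and each $\to_j$ with $j\le J$.*

*Proof.* Suppose there is a cycle of length $n\le\ell$. Choose a witness scale for each arc, and let $j$ be the smallest of these scales. At scale $j$, one difference $\hat z_j(a)-\hat z_j(b)$ along the cycle exceeds $(\ell-1)u$. Each of the others is at least $-u$. Their sum exceeds $(\ell-n)u\ge0$, but it telescopes to zero. □

**Lemma 10.** *If $H_{\rm dir}\le h$, then with probability at least $1-\beta$ the digraph $\hat D$ has an arc from $g$ to every bad arm.*

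*Proof.* The noise in $\hat z_j(g)-\hat z_j(a)$ is sub-Gaussian with variance proxy $2\sigma^2/(k_jq_j^2)=1/(4L_j)$. It is below $-(u-1)$ with probability at most $e^{-2(u-1)^2L_j}$. So with probability at least $1-\beta$, it is at least $-(u-1)$ for all bad $a$ and all $j\le J$. We work on this event.

Since $r-(u-1)=(\ell-1)u$ and $-1-(u-1)=-u$, Definition 1 and (1) give
$$\tau_{g,a}\le k_j\ \Longrightarrow\ g\to_ja\qquad(a\text{ bad},\ j\le J). \tag{2}$$

Write $\tau_{g,[1]}=k_{j^*}$. Then $j^*\le J$, because $H_{\rm dir}\le h$. For $j<j^*$, let $m\ge1$ count the bad arms with $\tau_{g,a}>k_j$. Depths are powers of two, so $\tau_{g,[m]}\ge k_{j+1}$. Therefore $|\mathcal G|+m\le h/k_{j+1}$.

By (2), at most $|\mathcal G|+m$ arms $b$ satisfy $g\not\to_jb$. Thus $g\in A_j$ implies $g\in A_{j+1}$. It follows that $j(g)\ge j^*$, and (2) finishes the proof. □

**Lemma 11.** *Let $D$ be $\ell$-free on $K$ vertices, and let $X_1,\dots,X_M$ be independent draws from a distribution $w$. Then*
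$$\mathbb E\min_i w(N^-(X_i))\le c_\ell(K)+\frac1{M+1}.$$

*Proof.* Put $c=c_\ell(K)$. For $y\in[0,1]$, let $U=\{b:w(N^-(b))>c+y\}$.

If $w(U)>0$, apply Definition 2 to the induced digraph $D[U]$ with the distribution $w(\cdot\mid U)$. This gives $b\in U$ with $w(N^-(b)\cap U)\le c$. Hence
$$c+y<w(N^-(b))\le c+1-w(U).$$
So $w(U)\le1-y$ in all cases. The minimum exceeds $c+y$ with probability at most $(1-y)^M$. Integrate over $y$. □

**Proof of Theorem 3.** *Error.* Condition on the table, which fixes $\hat D$. By Hoeffding's lemma, round $i$ increases $\log\sum_ae^{2\eta S(a)}$ by at most $2\eta\,w_i(N^-(b_i))+\eta^2/2$. This quantity starts at $\log K$ and is always at least $2\eta S(g)$. At the end, therefore,
$$\frac{S(g)}R\le\frac1R\sum_{i=1}^Rw_i(N^-(b_i))+\frac{\log K}{2\eta R}+\frac\eta4.$$

By Lemmas 9 and 11, each $w_i(N^-(b_i))$ has expectation at most $c_\ell(K)+\eta/2$ given the earlier rounds. Also $\log K/(2\eta R)\le\eta/4$. Thus
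$$\mathbb P\big((g,\hat a)\text{ is an arc of }\hat D\ \big|\ \text{table}\big)=\mathbb E[S(g)/R\mid\text{table}]\le c_\ell(K)+\eta. \tag{3}$$
Lemma 10 now gives the error bound.

If $\ell=r$, then $u-1=1/r$, and we use $e^{-L_j}\le\delta/K$. If $r=3$ and $\ell=2$, then $u-1=1$, and $\beta\le K\sum_{j\ge0}e^{-L_j}=\delta/2$.

*Budget.* No arm is pulled more than $h$ times, which gives the bound $Kh$.

For the other bound, let $n=|A_{j+1}|$. The relation $\to_j$ has no loops or 2-cycles. So at least $n(n+1)/2$ ordered pairs $(a,b)$ from $A_{j+1}$ satisfy $a\not\to_jb$. By Step 2, at most $nh/k_{j+1}$ do. Hence $n\le h/k_j$, and the step with index $j$ costs at most $\min\{Kk_j,h\}$ pulls.

The initial pulls and the steps with $Kk_j\le h$ cost at most $2h$ in total. The other steps have $h/K<k_j\le h/2$, so there are at most $\log_2K$ of them. The lottery phase costs at most $MRh$.

For $K\ge2$ and $\eta\le1/2$, we have $2+\log_2K\le\eta^{-3}\log K$ and $MR\le5\eta^{-3}\log K$. The total is at most $6\eta^{-3}h\log K$. □

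### B.2 Lower Bound Analysis

**Intuition.** We write a digraph into the observations after time 1. Any vertex can then be made the anchor, with its out-neighbors as the bad arms, by a change that is too small to detect. The learner may know the digraph perfectly and still have to guess.

**Lemma 12 (Hard family).** *Let $D$ be a digraph on a set $V$ of $n\le K$ vertices. Let $\phi_0,\dots,\phi_I:V\to\mathbb R$ satisfy $\phi_0=0$. Let $p\in[0,\infty)^{k_I}$ have $p_1=\epsilon$, and put $\bar p_j=(k_jq_j)^{-1}\sum_{t\le k_j}p_t$. Suppose that every arc $(v,v')$ has a scale $j\le I$ with*
$$\phi_j(v)+\bar p_j-\phi_j(v')>r,\qquad \phi_i(v)+\bar p_i-\phi_i(v')>-1\ \text{ for all } i<j. \tag{4}$$
*Then any policy that returns $s$ arms, with any budget, has worst-case error at least*
$$\nu_s(D)-\frac12\sqrt{\frac{e^{\|p\|_2^2/\sigma^2}-1}{\lfloor K/n\rfloor}}$$
*over Gaussian instances with $H_{\rm dir}\le K2^I$ whose unique best arm is an anchor.*

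*Proof.* Give each arm $a$ a type $v(a)\in V$, using each type at least $d=\lfloor K/n\rfloor$ times.

Define a reference instance with law $\mathbb P_0$. Its means are zero at time 1 and after time $k_I$. For $1\le j\le I$ and $k_{j-1}<t\le k_j$, set
$$\mu_a(t)=\frac{k_jq_j\,\phi_j(v(a))-k_{j-1}q_{j-1}\,\phi_{j-1}(v(a))}{k_{j-1}}.$$
Then $z_j(a)=\phi_j(v(a))$ for all $j\le I$.

For an arm $g$ and $\kappa\ge0$, define $\mathbb P_{g,\kappa}$ by two changes. Add $p$ to the mean stream of $g$. Subtract $\kappa$ from $\mu_a(1)$ whenever $(v(g),v(a))$ is an arc.

For $\kappa>0$, arm $g$ is the unique best arm, and the bad arms are exactly the lowered ones. Lowering $a$ only increases $z_j(g)-z_j(a)$. So (4) gives $\tau_{g,a}\le k_I$ for each bad $a$, and $H_{\rm dir}\le K2^I$.

Let $E_v$ be the event that the type of every returned arm is an out-neighbor of $v$. If $w$ attains $\nu_s(D)$, then $\sum_vw(v)\mathbf 1_{E_v}\ge\nu_s(D)$ for every output. Hence some $v$ has $\mathbb P_0(E_v)\ge\nu_s(D)$.

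Let $\mathbb Q$ be the average of $\mathbb P_{g,0}$ over $d$ arms $g$ of type $v$. Consider the likelihood ratios of these $d$ laws against $\mathbb P_0$ on the entire table. They depend on different rows, so they are independent under $\mathbb P_0$. Each has mean 1 and variance $e^{\|p\|_2^2/\sigma^2}-1$. By Cauchy–Schwarz,
$$\mathrm{TV}(\mathbb Q,\mathbb P_0)\le\tfrac12\sqrt{(e^{\|p\|_2^2/\sigma^2}-1)/d}.$$

Some $g$ of type $v$ therefore has $\mathbb P_{g,0}(E_v)$ at least the claimed bound. Under $\mathbb P_{g,\kappa}$ with $\kappa>0$, the event $E_v$ is the error event. Finally,
$$\mathrm{TV}(\mathbb P_{g,\kappa},\mathbb P_{g,0})\le\sqrt K\,\kappa/(2\sigma), \tag{5}$$
and we let $\kappa\downarrow0$. □

**Proof of Theorem 5.** Let $D$ be an $r$-free digraph on $\{1,\dots,n\}$ attaining $c_r(n)$. Take $I=n$, $p=(\epsilon,0,\dots,0)$ and
$$\phi_j(v)=\min\{r,\ \mathrm{dist}(j,v)\}\qquad(1\le j\le n), \tag{6}$$
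where $\mathrm{dist}$ is directed distance.

Consider an arc $(v,v')$. At every scale, $\phi_i(v')\le\phi_i(v)+1$. At the scale $j=v'$, we have $\phi_j(v')=0$. We also have $\phi_j(v)=r$, since a path from $v'$ to $v$ of length at most $r-1$ would close a forbidden cycle.

Every $\bar p_i$ is positive, so the strict inequalities (4) hold. Apply Lemma 12 with $s=1$. □

The bad arms need not be only barely bad. By (5), taking $\kappa=C\epsilon$ gives them gap $(C+1)\epsilon$ and lowers the bound by at most $C\sqrt K\epsilon/(2\sigma)$.

**Proof of Corollary 6.** *Large budgets.* In the high-confidence limit, $\ell=r$ gives $\beta\le K^{-2/r^2}\to0$. If $B/(h\log K)\to\infty$, apply Theorem 3 with $\eta=(6h\log K/B)^{1/3}\to0$. This gives $\limsup\mathrm{err}\le c_r$. Theorem 5 gives $\liminf\mathrm{err}\ge c_r(n)$ for every fixed $n$, and $c_r(n)\to c_r$.

*Fixed $K$.* A budget of $Kh$ permits every $\eta>0$. Combine Theorem 3 with the case $n=K$ of Theorem 5.

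*Small budgets.* Use Gaussian noise. Let $k=k_j\ge2$ be the largest power of two with $k\le h/K$. Let $\theta'_g$ have $\mu_g(1)=2\epsilon$ and all other means zero. Let $\theta_g$ also have $\mu_g(k)=rkq_j$. In $\theta_g$, only $g$ is good, and $H_{\rm dir}\le Kk\le h$.

Let $T$ consist of $\hat a$ and the arms pulled at least $k$ times. Then $|T|/K\le1/K+2B/h$. Couple the runs on $\theta_g$ and $\theta'_g$ so that they agree until the $k$-th pull of $g$. The success probability on $\theta_g$ is then at most
$$\mathbb P_{\theta'_g}(g\in T)=\mathbb E_{\rm null}\big[Z_g\mathbf 1\{g\in T\}\big].$$
Here $Z_g$ is the likelihood ratio against the all-zero instance, and $\mathbb E_{\rm null}Z_g^2=e^{4\epsilon^2/\sigma^2}$. By Cauchy–Schwarz, the average over $g$ is at most
$$e^{2\epsilon^2/\sigma^2}\sqrt{1/K+2B/h},$$
which tends to zero. □

**Proof of Proposition 7.** The upper bound is Theorem 3 with $\ell=2$.

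For the lower bound, let $D'$ be a 3-free digraph on $\{1,\dots,n\}$ attaining $c_3(n)$. Form $D$ from three copies of $D'$, indexed by $i=0,1,2$. Add all arcs from copy $i$ to copy $i+1 \pmod 3$. Giving each copy one third of the optimal weights shows that $\nu_1(D)\ge(1+c_3(n))/3$.

Set $I=n+5$ and $\phi_0=\dots=\phi_3=0$. For vertex $v$ of copy $i$, set
$$\phi_4=\frac{4i}3,\qquad\phi_5=-3i,\qquad\phi_{5+j}=\min\{3,\mathrm{dist}_{D'}(j,v)\}\quad(1\le j\le n).$$
Let $p_1=\epsilon$ and $p_2=\dots=p_{16}=16q_4/45$, with all later entries zero. Then $\bar p_4>1/3$, and every $\bar p_j$ is positive.

We check (4) for the three kinds of arcs.

- An arc from copy 2 to copy 0 has value $8/3+\bar p_4>3$ at scale 4.
- Any other arc between copies has value $-4/3+\bar p_4>-1$ at scale 4, and $3+\bar p_5>3$ at scale 5.
- An arc inside a copy has positive value through scale 5. It is then resolved as in the proof of Theorem 5.

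Since $q_4^2=\sigma^2L_4/2$, we have $\|p\|_2^2=\epsilon^2+\frac{128}{135}\sigma^2L_4$. For $\delta\ge K^{-1/20}$,
$$e^{\|p\|_2^2/\sigma^2}=O\big(K^{\frac{21}{20}\cdot\frac{128}{135}}\big)=o(K).$$
Apply Lemma 12 with $n$ fixed, and then let $n\to\infty$. □

### B.3 Shortlists

**Proof of Theorem 8(a).** Given the table, the $s$ runs are independent and each satisfies (3). Apply Lemma 10 once. □

**Proof of Theorem 8(b).** The lower bound follows from Lemma 12 with the functions (6), applied to each 3-free digraph.

For the upper bound, pull all arms to depth $k_J$ and form $\to_J$ with $\ell=3$. This digraph is 3-free by Lemma 9. By the minimax theorem, there is a distribution on $s$-tuples under which each vertex is a common in-neighbor of the tuple with probability at most $c_{3,s}$. Return a draw from it. By (2), the error is at most $c_{3,s}+\beta$. □

**Proof of Theorem 8(c).** *Upper bound.* Let $D$ be 3-free, and let $w$ attain $\gamma=\nu_s(D)>0$. Put $\Lambda=\log(1/\gamma)$.

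Let $\omega$ be any distribution on the vertices. Draw $s^2$ vertices independently from $\omega$, in $s$ groups of $s$. Group $i$ has a common in-neighbor $b_i$, because $\gamma>0$.

The common in-neighbors of $b_1,\dots,b_s$ have $w$-mass at least $\gamma$. None of them has an in-neighbor in the sample, since that would close a triangle. Taking expectations,
$$\gamma\le\sum_aw(a)\big(1-\omega(N^-(a))\big)^{s^2}.$$
So some vertex $a$ has $\omega(N^-(a))\le\Lambda/s^2$.

Choose $a_1,\dots,a_s$ successively in this way. Each time, let $\omega$ be $w$ conditioned on the common in-neighborhood of the earlier choices, which has mass at least $\gamma$. This gives $\gamma\le(\Lambda/s^2)^s$.

If $\Lambda\le s\log s$, the bound follows. Otherwise $\gamma<s^{-s}\le(\log s/s)^s$.

*Lower bound.* Put $n_3=1$, $n_2=s+1$ and $n_1=s^2+s+1$. Let $X$ be a set of size $sn_1+1$. The vertices are the functions $f:X\to\{0,1,2,3\}$ with $|\{f\ge i\}|\le n_i$ for $i=1,2,3$.

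Draw an arc $(f,f')$ if $f'\le f+1$ pointwise and some $x$ has $f(x)=3$ and $f'(x)=0$. Along at most two further arcs from $f'$, the value at $x$ stays at most 2. So the digraph is 3-free.

Given vertices $f_1,\dots,f_s$, choose $x$ outside all their supports. Set $f(x)=3$, and set $f=\max\{0,f_1-1,\dots,f_s-1\}$ elsewhere. Since $n_i=sn_{i+1}+1$ for $i=1,2$, the function $f$ is a vertex. It has an arc to each of $f_1,\dots,f_s$.

There are at most $(3|X|+1)^{n_1}=e^{O(s^2\log s)}$ vertices. Uniform weights give the claim. □
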